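# Integration of Smooth Functions at Nearly the Rate 1/n by Samples Moved along a Maximum Penalized Likelihood Score

Claude

*Autonomous unpublished manuscript*

> Let $\pi=e^{-V}$ be a density on $\mathbb R^d$, possibly multimodal, where $V$ has bounded derivatives of every order $\ge2$ and is strongly convex at large distances. We move $n$ points with velocity $\nabla\log\pi-\nabla\log f_n$. Here $f_n$ is the Good–Gaskins estimator computed from the current positions, with a suitably weighted penalty of order $m>d/2+3$ on the root density. Suppose that the points start as an independent sample from a density $f_0$ for which $\log(f_0/\pi)$ has bounded derivatives of every positive order. From a time of order $\log n$ onward, their unweighted average then integrates all functions with $m$ bounded derivatives with error $o(n^{-\gamma})$ a.s., for every $\gamma<2m/(2m+d)$. Moreover, every local minimizer of the associated energy has error $O(n^{-(2m-d-8)/(2m+d)}\log n)$. Both exponents tend to 1 as $m$ grows. Independent sampling gives $1/2$, and no unweighted rule has an exponent above 1. For the Fisher information penalty on the line, every $\gamma<2/3$ is attained for Lipschitz functions.

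*Key words and phrases.* Maximum penalized likelihood, root density estimator, score function, interacting particles, numerical integration, almost sure rates.

**1. Introduction.** Let $x_1,\dots,x_n$ be points of $\mathbb R^d$, and put $\Phi(g)=\int|\nabla^mg|^2$, where $\nabla^mg$ is the array of partial derivatives of order $m$. The maximum penalized likelihood estimator (MPLE) $f_n$ of Good and Gaskins (1971), with a penalty of order $m$, is the solution of

PROBLEM P1. Maximize $\sum_i\log f(x_i)-\alpha\Phi(f^{1/2})$ over probability densities $f$, where $\alpha>0$.

For $d=m=1$ the penalty is a multiple of the Fisher information. Klonias (1982) proved that $f_n$ is then strongly consistent for independent samples, with rates, in several norms. Sharper rates are due to Eggermont and LaRiccia (1999).

Our starting point is a feature of Theorem 5.1 of Klonias (1982). Alongside a rate $n^{-a}$ for the Hellinger distance, that theorem gives the rate $n^{-2a}$ for $1-\lambda_n/n$, where $\lambda_n$ is the Lagrange multiplier of the problem. This second quantity is the penalty paid per observation. We show that it controls how well the estimated score integrates by parts. The true score satisfies $\int(\operatorname{div}\xi+\xi\cdot\nabla\log f)f=0$ for smooth vector fields $\xi$, and the sample version of this identity has an error of order $n^{-1/2}$. With the score of the MPLE in place of the true score, the error has the doubled exponent.

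This gain can be used to improve the sample itself. Given a target density $\pi=e^{-V}$, let the points move by

$$\frac{d}{dt}X_i(t)=-\nabla V(X_i(t))-\nabla\log f_{n,t}(X_i(t)),\qquad i=1,\dots,n,\tag{1.1}$$

where $f_{n,t}$ is the MPLE of the positions at time $t$. The motion is deterministic and does not involve the normalizing constant of $\pi$. Write $[\varphi]_k=\sum_{j=1}^k\|\nabla^j\varphi\|_\infty$. We measure the quality of a configuration $\mathbf x=(x_1,\dots,x_n)$ by

$$e_m(\mathbf x)=\sup\Big\{\Big|\frac1n\sum_i\varphi(x_i)-\int\varphi\pi\Big|:\ \varphi\in C^m,\ [\varphi]_m\le1\Big\}.$$

Let $\mathcal B$ be the class of $C^\infty$ functions or vector fields with $[\varphi]_k<\infty$ for every $k$.

ASSUMPTION A1. $\nabla V\in\mathcal B$, and there are $\kappa,M>0$ such that, for all $x,y$,
$$(\nabla V(x)-\nabla V(y))\cdot(x-y)\ge\kappa|x-y|^2-M|x-y|.$$

ASSUMPTION A2. $X_i(0)=X_i$, where $X_1,X_2,\dots$ are independent with density $f_0=\pi e^{w_0}$ and $w_0\in\mathcal B$.

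If $V(x)-|x|^2/2$ belongs to $\mathcal B$, both assumptions hold with $f_0$ standard normal. This covers finite mixtures of normal laws with identity covariance, and logistic regression posteriors under a standard normal prior. Under A1 one may also always take $f_0=\pi$.

Under A1 and A2, with $m>d/2+3$ and the penalty weight of Section 2, we prove that $e_m=o(n^{-\gamma})$ a.s. for every $\gamma<2m/(2m+d)$, uniformly over times beyond a multiple of $\log n$. The system (1.1) is a gradient flow, and under A1 alone we prove a slightly weaker bound at every local minimizer of its energy. For any $\varepsilon>0$, both bounds are $O(n^{-1+\varepsilon})$ once $m$ is large. The exponent 1 cannot be exceeded by any configuration.

Systems driven by an estimated score go back to Degond and Mustieles (1990). For versions based on kernel estimates see Carrillo, Craig and Patacchini (2019), Carrillo, Esposito, Skrzeczkowski and Wu (2024) and Balasubramanian (2026). Rates polynomial in $n$ were obtained by Gallouët, Mérigot and Natale (2022), who reconstruct the density by optimal transport, and in dimension one by Agazzi, Bruno, Pasqualotto and Rigollet (2026). For the related Stein variational gradient descent, Banerjee, Balasubramanian and Ghosal (2025) reach the order $n^{-1/2}$ for time averages.

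Simulations indicate that such systems can do better than independent sampling (Maoutsa, Reich and Opper, 1982 notwithstanding its age, 2020; Xu, Korba and Slepčev, 2022). Xu et al. prove faster rates for global minimizers of certain kernel discrepancies, and Chen et al. (2025) study their stationary points. The order $n^{-1/2}$ can also be beaten by other means: by weighting the points (Delyon and Portier, 2016; Oates, Girolami and Chopin, 2017), by determinantal sampling (Bardenet and Hardy, 2020), or by thinning a much larger sample (Dwivedi and Mackey, 2024). We know of no earlier proof, in general dimension, of an exponent above $1/2$ for a score-driven system started from an independent sample, or for all local minimizers of its energy.

Section 2 collects the properties of the MPLE that we need, and Section 3 gives bounds for the diffusion with invariant density $\pi$. Section 4 states the main theorems and reduces them to bounds on the penalty. These bounds are proved in Section 5. Section 6 treats the case $d=m=1$.

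**2. Preliminaries.** Except in Section 6, $m$ is an integer with $m>d/2+3$. We take $n\ge2$ and

$$\gamma_m=\frac{2m}{2m+d},\qquad\beta=n^{-\gamma_m},\qquad h=\beta^{1/(2m)}=n^{-1/(2m+d)}.$$

Positive constants $c,C$ may depend on $d,m,V,f_0$. They do not depend on $n$, on time or on the configuration. Put $\langle x\rangle=(1+|x|^2)^{1/2}$.

Let $H$ be the Sobolev space $H^m(\mathbb R^d)$ with the inner product
$$\langle f,g\rangle_\beta=\langle f,g\rangle_2+\beta\langle\nabla^mf,\nabla^mg\rangle_2.$$
Let $K$ be the function with Fourier transform $(1+\beta|\omega|^{2m})^{-1}$, and put $K_y=K(\cdot-y)$. Then $\langle g,K_y\rangle_\beta=g(y)$. The kernel $K$ is even and of class $C^2$. Since $h^{-d}=n\beta$, scaling gives

$$K(0)=c_1n\beta,\qquad-\Delta K(0)=c_2n\beta h^{-2}.\tag{2.1}$$

Partition $\mathbb R^d$ into cubes $Q$ of side $h$ with centres $x_Q$, and let $Q^*$ be the concentric cube of side $3h$. Put
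$$|g|_Q^2=h^{-d}\int_{Q^*}(g^2+\beta|\nabla^mg|^2).$$
By Sobolev's inequality on the unit cube and scaling, $H\subset C^3$ and

$$h^j|\nabla^jg|\le C|g|_Q\quad\text{on }Q^*,\qquad0\le j\le3.\tag{2.2}$$

Let $\mu$ be the empirical measure of $\mathbf x$. Much as in Silverman (1982), we move the normalization into the objective.

PROBLEM P1′. Maximize $L_{\mathbf x}(g)=2\int\log g\,d\mu-\|g\|_\beta^2$ over $g\in H$, $g\ge0$.

The functional is upper semicontinuous and strictly concave, and it tends to $-\infty$ as $\|g\|_\beta\to\infty$. It therefore has a unique maximizer $u=u_{\mathbf x}$, the root density estimator.

Comparing $u$ with functions of the same $L_2$ norm shows that $f_n=u^2/\|u\|_2^2$ solves Problem P1 with $\alpha=n\beta\|u\|_2^2$. This is the MPLE used in (1.1). Its multiplier is $\lambda_n=n\|u\|_2^2$, so we are fixing $\alpha/\lambda_n$ rather than $\alpha$. Define

$$a_i=\frac1{nu(x_i)},\qquad s_i=\frac{2\nabla u(x_i)}{u(x_i)},\qquad\Lambda(\mathbf x)=L_{\mathbf x}(u),\qquad D(\mathbf x)=\beta\{1+\Phi(u)\}.$$

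By part (i) of the next lemma, $D=\beta+(1-\lambda_n/n)$. Let $\mathcal W$ be the class of $g$ with $\langle x\rangle^p\nabla^jg\in L_2$ for all $p$ and all $j\le m+2$.

LEMMA 2.1. (i) *We have $\|u\|_\beta=1$. For every $g\ge0$ in $H$,*

$$\langle u,g\rangle_\beta\ge\sum_ia_ig(x_i),\qquad L_{\mathbf x}(u)-L_{\mathbf x}(g)\ge\|u-g\|_\beta^2.\tag{2.3}$$

(ii) *We have $u\in\mathcal W$. There is a finite measure $\nu_0\ge0$, carried by $\{u=0\}$, such that $\nu=\nu_0+\sum_ia_i\delta_{x_i}$ satisfies*

$$\langle u,g\rangle_\beta=\int g\,d\nu\quad(g\in H),\qquad\nu(Q)\le Ch^d|u|_Q.\tag{2.4}$$

PROOF. (i) The variations $(1+\varepsilon)u$ give $\|u\|_\beta=1$. The variations $u+\varepsilon g$, $\varepsilon>0$, give the first inequality. Since $-\log y\ge1-y$,
$$L_{\mathbf x}(u)-L_{\mathbf x}(g)=-2\int\log(g/u)\,d\mu-1+\|g\|_\beta^2\ge1-2\sum_ia_ig(x_i)+\|g\|_\beta^2\ge\|u-g\|_\beta^2.$$

(ii) By (i), $g\mapsto\langle u,g\rangle_\beta-\sum a_ig(x_i)$ is a nonnegative distribution, hence a Radon measure $\nu_0$. It vanishes on $\{u>0\}$, where variations of both signs are allowed. Testing with a smooth cutoff that equals 1 on $Q$ and is supported in $Q^*$ gives the bound on $\nu(Q)$.

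Fix $p>0$ and put $\zeta(x)=\langle\varepsilon x\rangle^p\langle\delta x\rangle^{-p}$, where $0<\delta<\varepsilon<1$. The functions $\zeta^{\pm1}$ are bounded, and $|\nabla^j\zeta^{\pm1}|\le C_p\varepsilon\zeta^{\pm1}$ for $1\le j\le m$. Small variations of both signs in the direction $\zeta^2u$ are allowed. With $g=\zeta u$, Leibniz's rule therefore gives
$$\int\zeta^2d\mu=\langle\zeta^{-1}g,\zeta g\rangle_\beta\ge(1-C_p\varepsilon)\|g\|_\beta^2.$$
Fix $\varepsilon$ small and let $\delta\to0$. It follows that $\langle\varepsilon x\rangle^pu\in H$.

Thus $|u|_Q$ decays faster than any power of $|x_Q|$, and $\nu$ is a finite measure with moments of all orders. The identity in (2.4) now extends from $C_c^\infty$ to $H$. Finally $\hat u=\hat\nu/(1+\beta|\omega|^{2m})$, and every derivative of $\hat\nu$ is bounded. Every derivative of $\hat u$ is therefore $O(\langle\omega\rangle^{-2m})$. Since $m>d/2+2$, this gives $u\in\mathcal W$. □

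LEMMA 2.2. *For any configuration $\mathbf y$ and any $b_i>0$, put $z=\sum_i(b_iK_{y_i}-a_iK_{x_i})$. Then*

$$\Lambda(\mathbf y)\le\Lambda(\mathbf x)+2\langle u,z\rangle_\beta+\|z\|_\beta^2-\frac2n\sum_i\log\frac{b_i}{a_i}.\tag{2.5}$$

*The function $\Lambda$ has a Lipschitz gradient, and $\nabla_{x_i}\Lambda=s_i/n$.*

PROOF. Let $g\ge0$. Then $\log g(y_i)\le nb_ig(y_i)-1-\log(nb_i)$, and $\sum b_ig(y_i)\le\langle u+z,g\rangle_\beta$ by (2.3). Hence
$$L_{\mathbf y}(g)\le2\langle u+z,g\rangle_\beta-\|g\|_\beta^2-2-\frac2n\sum_i\log(nb_i).$$
The first two terms add up to at most $\|u+z\|_\beta^2$. Since $\Lambda(\mathbf x)=-1-\frac2n\sum\log(na_i)$, this proves (2.5).

For fixed $n$, (2.2) and (2.4) bound $u$ in $C^3$ and bound $u(x_i)$ from below, uniformly in $\mathbf x$. Use (2.5) with $b_i=a_i$ as an upper bound, and $\Lambda(\mathbf y)\ge L_{\mathbf y}(u)$ as a lower bound. Together they give
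$$\Big|\Lambda(\mathbf y)-\Lambda(\mathbf x)-\frac1n\sum_is_i\cdot(y_i-x_i)\Big|\le C_n|\mathbf y-\mathbf x|^2\quad\text{for }|\mathbf y-\mathbf x|\le1/C_n,$$
with $C_n$ independent of $\mathbf x$. This implies the last assertion. □

Consequently (1.1) has a unique solution for all times. It reads $X_i'=-n\nabla_{x_i}G$, where the energy is

$$G(\mathbf x)=\Lambda(\mathbf x)+\frac1n\sum_iV(x_i).\tag{2.6}$$

**3. Rates of convergence for the diffusion semigroup.** Let $Z_t^x$ solve $dZ=-\nabla V(Z)dt+\sqrt2\,dB$ with $Z_0=x$. Put
$$P_t\varphi(x)=E\varphi(Z_t^x),\qquad T_tw=\log P_te^w.$$
The diffusion is reversible with respect to $\pi$. Started from $f_0$, it has density $f_t=\pi e^{w_t}$, where $w_t=T_tw_0$, and

$$\partial_tf_t=\operatorname{div}(f_t\nabla w_t).\tag{3.1}$$

The bounds below follow from known methods, namely the derivative formula of Elworthy and Li (1994) and the reflection coupling of Eberle (2016), in the controlled form due to Conforti (2023). We include the argument.

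THEOREM 3.1. *Under* A1 *there is $\theta>0$ such that, for all $k\ge1$ and $t>0$:*

(i) *$[T_tw]_k\le C_{k,w}e^{-\theta t}$ for each $w\in\mathcal B$;*

(ii) *$[P_t\varphi]_{k+j}\le C_k(1+t^{-j/2})e^{-\theta t}[\varphi]_k$ for $\varphi\in\mathcal B$ and $j=0,1,2$.*

PROOF. We first show that, if $w\in\mathcal B$ and $[w]_k\le A$, then

$$[T_tw]_k+t^{1/2}[T_tw]_{k+1}\le C_{k,A}[w]_k,\qquad0<t\le1.\tag{3.2}$$

The noise is additive, so the $x$-derivatives of $Z_t^x$ solve linear ordinary differential equations. For $t\le1$ they are bounded by nonrandom constants.

Fix $x_0$, and let $z$ be the position at time $t$ of the noiseless motion from $x_0$. Then $Y=|Z_t^{x_0}-z|\le C\sup_{s\le1}|B_s|$. We may assume $w(z)=0$. At $x=x_0$, the function $e^{w(Z_t^x)}-1$ and its $x$-derivatives up to order $k$ are at most $C_{k,A}[w]_k(1+Y)e^{AY}$ in absolute value. Also $P_te^w(x_0)\ge Ee^{-AY}\ge c_A$. This bounds $[T_tw]_k$.

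For the derivative of order $k+1$, differentiate $k$ times the Elworthy–Li formula
$$\nabla P_te^w(x)=E\big[(e^{w(Z_t^x)}-1)N_t^x\big],\qquad N_t^x=\frac1{\sqrt2\,t}\int_0^t(\nabla_xZ_s^x)^{\mathsf T}dB_s.$$
The variable $N_t^x$ and its $x$-derivatives have $L_2$ norms $O(t^{-1/2})$, and (3.2) follows.

Next we show that

$$[T_tw]_1\le Ce^{-\theta t}[w]_1,\qquad t>0.\tag{3.3}$$

The function $\psi_s=T_{t-s}w$ solves $\partial_s\psi+\Delta\psi-\nabla V\cdot\nabla\psi+|\nabla\psi|^2=0$. By (3.2), its first two space derivatives are bounded on $[0,t]$. Let $Z$ start at $x$ and solve
$$dZ=\{U_s-\nabla V(Z)\}ds+\sqrt2\,dB,\qquad U_s=2\nabla\psi_s(Z_s).$$
Let $Z'$ start at $y$ and solve the same equation with the same process $U$. Its noise is reflected in the hyperplane orthogonal to $Z-Z'$ until the two paths meet, and afterwards $Z'=Z$.

By Itô's formula, the drift of $\psi_s(Z_s)$ is $|U_s|^2/4$. The drift of $\psi_s(Z'_s)$ is $U_s\cdot\nabla\psi_s(Z_s')-|\nabla\psi_s(Z_s')|^2\le|U_s|^2/4$. Hence
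$$T_tw(x)-T_tw(y)\le E\{w(Z_t)-w(Z_t')\}\le[w]_1Er_t,\qquad r_s=|Z_s-Z_s'|.$$

Before the paths meet, $r$ has drift at most $M-\kappa r$ and quadratic variation $8\,ds$. Put $\omega(r)=r+A_0(1-e^{-Mr/2})$. For $A_0$ large and all $r\ge0$,
$$4\omega''+M\omega'=M-\tfrac12A_0M^2e^{-Mr/2}\le\kappa r/2.$$
Thus $4\omega''+(M-\kappa r)\omega'\le-\kappa r/2\le-\theta\omega$ for some $\theta>0$. It follows that $Er_t\le E\omega(r_t)\le Ce^{-\theta t}|x-y|$, which proves (3.3).

Taking $w=\varepsilon\varphi$ and letting $\varepsilon\to0$ shows that (3.2) and (3.3) also hold for $P_t$, without a restriction on $[\varphi]_k$. For $t\le1$, both assertions now follow from (3.2), applied twice when $j=2$. For $t>1$, use (3.3) up to time $t-1$. Then apply (3.2) on $k+1$ equal subintervals of $[t-1,t]$, gaining one derivative each time. □

**4. Rates of integration.** Let $\mathbf X(t)$ be the solution of (1.1) and $\mu_t$ its empirical measure. The dependence on $n$ is suppressed.

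THEOREM 4.1. *Assume* A1 *and* A2*, and let $m>d/2+3$. For every $\gamma<2m/(2m+d)$, almost surely as $n\to\infty$,*

(i) $\displaystyle n^\gamma\sup_{t\ge0}\ \sup_{[\varphi]_m\le1}\Big|\frac1n\sum_i\varphi(X_i(t))-\frac1n\sum_iP_t\varphi(X_i)\Big|\to0$,

(ii) $\displaystyle n^\gamma\sup_{t\ge\theta^{-1}\log n}e_m(\mathbf X(t))\to0$.

Call a configuration *stable* if each $x_i$ is a local minimizer of $G$ when the other points are held fixed. Every local minimizer of $G$ is stable. Such configurations exist: for fixed $n$ the function $\Lambda$ is bounded, and $V\to\infty$ at infinity.

THEOREM 4.2. *Assume* A1*, and let $m>d/2+3$. Every stable configuration of $n\ge2$ points satisfies*
$$e_m(\mathbf x)\le Cn^{-(2m-d-8)/(2m+d)}\log n.$$

The next two lemmas reduce both theorems to bounds on $D$. Neither lemma involves any randomness.

LEMMA 4.1. *For every configuration $\mathbf x$ and every vector field $\xi\in\mathcal B$,*

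$$\Big|\frac1n\sum_i\{\operatorname{div}\xi(x_i)+\xi(x_i)\cdot s_i\}\Big|\le C[\xi]_{m+1}D(\mathbf x).\tag{4.1}$$

PROOF. Put $Jg=\xi\cdot\nabla g+\frac12g\operatorname{div}\xi$. Since $u\in\mathcal W$, we have $Ju\in H$. At a zero of $u$ the gradient of $u$ vanishes, and so does $Ju$. By (2.4), the average in (4.1) therefore equals
$$2\sum_ia_iJu(x_i)=2\int Ju\,d\nu=2\langle u,Ju\rangle_\beta.$$

Now $2gJg=\operatorname{div}(\xi g^2)$. Hence $\langle g,Jg\rangle_2=0$ when $g=u$, and also when $g=\partial u$ for a partial derivative $\partial$ of order $m$. Thus
$$\langle u,Ju\rangle_\beta=\beta\sum_\partial\langle\partial u,\ \partial Ju-J\partial u\rangle_2.$$
By Leibniz's rule, $\partial Ju-J\partial u$ is a sum of derivatives of $u$ of order at most $m$, each multiplied by a derivative of $\xi$ of order between 1 and $m+1$. The last display is therefore at most $C[\xi]_{m+1}\beta\{\|u\|_2^2+\Phi(u)\}$ in absolute value. Finally, $\|u\|_2\le1$. □

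LEMMA 4.2. *Under* A1*, for every solution of* (1.1) *and every $\varphi\in C^m$ with $[\varphi]_m\le1$,*
$$\Big|\int\varphi\,d\mu_t-\int P_t\varphi\,d\mu_0\Big|\le C(\log n)\sup_{s\le t}D(\mathbf X(s)).$$

PROOF. Mollify $\varphi$ at scale $1/n$. This gives $\tilde\varphi\in\mathcal B$ with
$$\|\varphi-\tilde\varphi\|_\infty\le1/n,\qquad[\tilde\varphi]_m\le1,\qquad[\tilde\varphi]_{m+2}\le Cn^2.$$
Since $D\ge\beta\ge1/n$, it suffices to treat $\tilde\varphi$. Let $\psi_s=P_{t-s}\tilde\varphi$, so that $\partial_s\psi=-\Delta\psi+\nabla V\cdot\nabla\psi$. By (1.1),
$$\frac d{ds}\int\psi_s\,d\mu_s=-\frac1n\sum_i\{\Delta\psi_s(X_i(s))+\nabla\psi_s(X_i(s))\cdot s_i\}.$$
By Lemma 4.1, this is at most $C[\psi_s]_{m+2}D(\mathbf X(s))$ in absolute value. Theorem 3.1(ii), with $j=0$ and with $j=2$, gives
$$\int_0^\infty[P_r\tilde\varphi]_{m+2}\,dr\le C\int_0^\infty\min(n^2,1+r^{-1})e^{-\theta r}dr\le C\log n.\qquad□$$

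PROOF OF THEOREMS 4.1 AND 4.2. Theorem 4.1(i) follows from Lemma 4.2 and Theorem 5.1 below, applied with a slightly larger $\gamma$.

By Theorem 3.1(ii), mollification and the invariance of $\pi$,

$$\Big|P_t\varphi(x)-\int\varphi\pi\Big|\le Ce^{-\theta t}\langle x\rangle\quad\text{when }[\varphi]_1\le1.\tag{4.2}$$

The averages $n^{-1}\sum\langle X_i\rangle$ are a.s. bounded, so Theorem 4.1(ii) follows.

A stable configuration is a critical point of $G$, and hence a constant solution of (1.1). Letting $t\to\infty$ in Lemma 4.2 and using (4.2) gives $e_m(\mathbf x)\le CD(\mathbf x)\log n$. Theorem 5.2 below completes the proof. □

Since $\gamma_m>1/2$, Theorem 4.1(i) and the central limit theorem also describe the sample at a fixed time.

COROLLARY 4.1. *Under the assumptions of Theorem 4.1, for fixed $t\ge0$ and $\varphi\in C^m$ with $[\varphi]_m<\infty$,*
$$n^{1/2}\Big\{\frac1n\sum_i\varphi(X_i(t))-\int\varphi f_t\Big\}\to N\big(0,\operatorname{Var}P_t\varphi(X_1)\big)\quad\text{in distribution}.$$

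For $n$ independent diffusions, the limiting variance would contain in addition the mean conditional variance due to the Brownian motions. The system (1.1) removes that term.

We next show that the exponent 1 cannot be exceeded.

PROPOSITION 4.1. *Under* A1*, for all large $n$, every configuration satisfies $e_m(\mathbf x)\ge cn^{-1}(\log n)^{-m/2}$.*

PROOF. Put $\ell=(\log n)^{-1/2}$, and choose $R$ with $\pi(|x|>R)=1/(2n)$. Then $R\to\infty$. By A1, $V(x)\ge\kappa|x|^2/4-C$, so there is $R'\le C/\ell$ with $\pi(|x|>R')\le1/(4n)$.

The map $x\mapsto x+2\ell x/|x|$ is injective and does not decrease volume. On $\{R<|x|\le R'\}$ it changes $V$ by at most $C$. Hence $\pi(|x|>R+2\ell)\ge c/n$.

Let $\chi$ be smooth and nondecreasing, equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. The functions $\varphi_r(x)=\ell^m\chi((|x|-r)/\ell)$, $r\ge R$, satisfy $[\varphi_r]_m\le C$. If some $|x_i|\ge R+\ell$, the error for $\varphi_R$ is at least $\ell^m/(2n)$. Otherwise the error for $\varphi_{R+\ell}$ is at least $c\ell^m/n$. □

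REMARK 4.1. The exponents approach the best possible value as $m\to\infty$, but we do not claim that they are optimal for fixed $m$. The constants are not uniform in $d$ or $m$. The results concern continuous time and the exact MPLE, and make no statement about computing cost. Theorem 4.2 does not assert that every trajectory reaches a stable configuration.

**5. Consistency of the root density estimator.** It remains to bound $D$, first along the motion and then at stable configurations. Write $u_t=u_{\mathbf X(t)}$ and $v_t=f_t^{1/2}$. Following Klonias (1982), we study the estimator through the log-likelihood ratio

$$R(t)=2\int\log(u_t/v_t)\,d\mu_t=\Lambda(\mathbf X(t))+1-\int\log f_t\,d\mu_t.$$

By Theorem 3.1(i), the derivatives of $w_t$ are bounded uniformly in $t$. Since $\int\pi e^{w_t}=1$, it follows that $f_t\le C\pi e^{C|x|}$ and $|\nabla^mv_t|\le C\langle x\rangle^mv_t$. Hence $C_0=1+2\sup_t\Phi(v_t)$ is finite. Taking $g=v_t$ in (2.3), and using $\Phi(u_t)\le2\Phi(u_t-v_t)+2\Phi(v_t)$, we obtain

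$$\|u_t-v_t\|_\beta^2\le R(t)+\beta\Phi(v_t),\qquad D(\mathbf X(t))\le2\{R(t)+C_0\beta\}.\tag{5.1}$$

At time zero the points are independent. We can then compare $u_0$ with a linear pseudo-estimator, a device that we take from Klonias (1984) and Eggermont and LaRiccia (1999).

PROPOSITION 5.1. *Under* A1 *and* A2*, $n^\gamma\max\{R(0),0\}\to0$ a.s. for every $\gamma<\gamma_m$.*

PROOF. Put
$$\tau^2=K(0)/n=c_1\beta,\qquad\bar v=\max(v_0,\tau),\qquad Y_i=\frac{K_{X_i}}{n\bar v(X_i)},\qquad z=\sum_iY_i.$$
Since $\log y\le y-1$ and $\|u_0\|_\beta=1$,
$$2\int\log(u_0/\bar v)\,d\mu_0\le2\langle u_0,z\rangle_\beta-2\le\|z\|_\beta^2-1.$$
Also $\langle z,v_0\rangle_\beta\le1\le\|v_0\|_\beta^2$, so the right side is at most $\|z-v_0\|_\beta^2$. Therefore

$$R(0)\le\|z-v_0\|_\beta^2+2\int\log(\bar v/v_0)\,d\mu_0.\tag{5.2}$$

Fix $\rho\in(0,1)$ and put $\delta=\beta^\rho\ge1/n$. The tails of $f_0$ give $\int f_0^{1-\rho}<\infty$, and so $E\{\tau/v_0(X_1)\}^{2\rho}\le C\delta$. It follows that
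$$P\{v_0(X_1)<\tau\}\le C\delta,\qquad E\frac{\tau^2}{\bar v(X_1)^2}\le C\delta,\qquad E\Big\{\log\frac{\bar v}{v_0}(X_1)\Big\}^p\le C_p\delta\quad(p\ge1).$$

For $g\in H$,
$$\langle Ez-v_0,g\rangle_\beta=\int(f_0/\bar v-v_0)g-\beta\langle\nabla^mv_0,\nabla^mg\rangle_2.$$
Since $|f_0/\bar v-v_0|\le v_01\{v_0<\tau\}$, this gives $\|Ez-v_0\|_\beta^2\le C\delta+\beta\Phi(v_0)\le C\delta$. Moreover,
$$\|Y_i\|_\beta^2=\frac{\tau^2}{n\bar v(X_i)^2}\le\frac1n,\qquad\sum_iE\|Y_i\|_\beta^2\le C\delta.$$

We use Rosenthal's inequality for independent centred variables $\eta_i$ in a Hilbert space (Pinelis, 1994):
$$E\Big\|\sum\eta_i\Big\|^q\le C_q\Big\{\Big(\sum E\|\eta_i\|^2\Big)^{q/2}+\sum E\|\eta_i\|^q\Big\},\qquad q\ge2.$$
Apply it with $q=2p$ to $z-Ez$, and with $q=p$ to the last term of (5.2), centred. For every $p\ge2$ we obtain
$$E\max\{R(0),0\}^p\le C_p(\delta^p+n^{1-p}\delta)\le2C_p\,n^{-p\rho\gamma_m}.$$
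Choose $\rho$ with $\rho\gamma_m>\gamma$, and then $p$ large. Markov's inequality and the Borel–Cantelli lemma give the result. □

At positive times the points are dependent. We control $R(t)$ by differentiating it. This is the modulated energy method (see Serfaty, 2020, and Gallouët, Mérigot and Natale, 2022). Here the likelihood ratio serves as the energy, and Lemma 4.1 as the commutator estimate.

THEOREM 5.1. *Under* A1 *and* A2*, for every $\gamma<\gamma_m$,*
$$n^\gamma\sup_{t\ge0}\big\{D(\mathbf X(t))+\|u_t-v_t\|_\beta^2\big\}\to0\quad\text{a.s.}$$

PROOF. Put $\xi=-\nabla w_t$ and $\sigma=\nabla\log f_t=-\nabla V-\xi$, both evaluated below at $X_i(t)$. By (3.1), $\partial_t\log f_t=-\operatorname{div}\xi-\xi\cdot\sigma$. Equation (1.1) reads $X_i'=\xi-(s_i-\sigma)$. By Lemma 2.2,
$$\begin{aligned}R'(t)&=\frac1n\sum_i\{(s_i-\sigma)\cdot X_i'+\operatorname{div}\xi+\xi\cdot\sigma\}\\&=\frac1n\sum_i\{\operatorname{div}\xi+\xi\cdot s_i\}-\frac1n\sum_i|s_i-\sigma|^2.\end{aligned}$$
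Lemma 4.1, Theorem 3.1(i) and (5.1) now give
$$R'(t)\le Ce^{-\theta t}\{R(t)+C_0\beta\}.$$
The quantity in braces is positive by (5.1). By Gronwall's inequality, $R(t)+C_0\beta\le C\{R(0)+C_0\beta\}$ for all $t\ge0$. The theorem follows from (5.1) and Proposition 5.1. □

REMARK 5.1. We have $\|g\|_\infty^2\le K(0)\|g\|_\beta^2$ and $\|\nabla^jg\|_2\le h^{-j}\|g\|_\beta$ for $j\le m$. Thus $u_t-v_t\to0$ a.s., uniformly in $t$, in the $L_2$, supremum and $H^{m-1}$ norms. The modes of consistency studied by Klonias therefore persist when the estimator moves its own data.

A stable configuration need not have come from a sample, and no likelihood bound is available for it. Instead we add up second-order conditions over the points. Laplacian conditions of this kind were used for pair interactions by Balagué, Carrillo, Laurent and Raoul (2013).

THEOREM 5.2. *Under* A1*, every stable configuration satisfies $D(\mathbf x)\le C\beta h^{-d-8}$.*

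PROOF. Let $v=\pi^{1/2}$ and $W=|\nabla V|^2/4-\Delta V/2$. Define
$$\nabla_Vg=\nabla g+\tfrac12g\nabla V=v\nabla(g/v),\qquad\mathcal Ag=-\Delta g+Wg=-\operatorname{div}\nabla_Vg+\tfrac12\nabla V\cdot\nabla_Vg.$$
Both operators annihilate $v$. Write $u=\bar cv+g$, where $\bar c=\langle u,v\rangle_2\in[0,1]$, and put
$$\mathcal E=\sum_Qh^d\langle x_Q\rangle^2|g|_Q^2.$$
This sum is finite because $u,v\in\mathcal W$. Since $D\le2\mathcal E+C\beta$, it suffices to bound $\mathcal E$. We do so by estimating $\int\mathcal Au\,d\nu$ from below and from above.

*Step 1: the lower bound.* By A1, $W\ge c\langle x\rangle^2-C$, and every derivative of $W$ of positive order is $O(\langle x\rangle)$. In particular $\mathcal A$ has compact resolvent on $L_2$. Its quadratic form is $\|\nabla_V\,\cdot\|_2^2$, so its null space is spanned by $v$. As $g\perp v$, we get $\langle g,\mathcal Ag\rangle_2\ge c\|g\|_2^2$. Combining this with the lower bound on $W$ gives
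$$\langle u,\mathcal Au\rangle_2=\langle g,\mathcal Ag\rangle_2\ge c\|\langle x\rangle g\|_2^2.$$

Leibniz's rule and Young's inequality give
$$\begin{aligned}\langle\nabla^mu,\nabla^m\mathcal Au\rangle_2&\ge\|\nabla^{m+1}u\|_2^2+c\|\langle x\rangle\nabla^mu\|_2^2-C\sum_{j\le m}\|\nabla^ju\|_2^2\\&\ge c\|\langle x\rangle\nabla^mu\|_2^2-C.\end{aligned}$$
The last step uses interpolation between $\|\nabla^{m+1}u\|_2$ and $\|u\|_2\le1$. Since $\|\langle x\rangle\nabla^mv\|_2\le C$ and $\mathcal Au\in H$, these bounds and (2.4) yield a constant $C_1$ with

$$\mathcal E\le C_1\{\langle u,\mathcal Au\rangle_\beta+C_1\beta\}=C_1\Big\{\int\mathcal Au\,d\nu+C_1\beta\Big\}.\tag{5.3}$$

*Step 2: consequences of stability.* The first-order condition is $s_i=-\nabla V(x_i)$, that is, $\nabla_Vu(x_i)=0$. At a zero of $u$ we have $\nabla u=0$ and $\Delta u\ge0$. Therefore

$$\mathcal Au=-\operatorname{div}\nabla_Vg\quad\nu\text{-a.e.},\qquad\mathcal Au\le0\quad\nu_0\text{-a.e.}\tag{5.4}$$

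Now move the single point $x_i$ to $y$. Apply (2.5) with $b_i=a_iv(x_i)/v(y)$ and $b_j=a_j$ for $j\ne i$. The logarithm in (2.5) cancels the change in the potential term of (2.6). The change in $G$ is thus at most
$$2\langle u,z_y\rangle_\beta+\|z_y\|_\beta^2,\qquad z_y=a_iv(x_i)\Big\{\frac{K_y}{v(y)}-\frac{K_{x_i}}{v(x_i)}\Big\}.$$

This is a $C^2$ function of $y$ that vanishes at $x_i$. By stability it is nonnegative near $x_i$, so its Laplacian at $x_i$ is nonnegative. Since $\nabla(u/v)(x_i)=0$, the first term has Laplacian $2a_iv(x_i)\Delta(u/v)(x_i)=-2a_i\mathcal Au(x_i)$. The second has Laplacian $2a_i^2\{-\Delta K(0)+K(0)|\nabla V(x_i)|^2/4\}$. By (2.1),

$$\mathcal Au(x_i)\le C\beta\,\frac{h^{-2}+\langle x_i\rangle^2}{u(x_i)}.\tag{5.5}$$

*Step 3: distant cubes.* Let $A\ge1$, and consider the cubes with $|x_Q|>A/h$. By (5.4) and (2.2), $\nu$-a.e. on such a cube,
$$|\mathcal Au|\le C(h^{-2}+h^{-1}\langle x_Q\rangle)|g|_Q\le CA^{-1}\langle x_Q\rangle^2|g|_Q.$$
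Also $\nu(Q)\le Ch^d(|g|_Q+|v|_Q)$. Summing over these cubes,
$$\sum h^d\langle x_Q\rangle^2|v|_Q^2\le h^{2m}\sum h^d\langle x_Q\rangle^{2m+2}|v|_Q^2\le C\beta.$$
Their total contribution to $\int\mathcal Au\,d\nu$ is therefore at most $CA^{-1}(\mathcal E+\beta)$, with $C$ independent of $A$. Fix $A$ so large that this is at most $(\mathcal E+\beta)/(4C_1)$.

*Step 4: the remaining cubes.* There are at most $Ch^{-2d}$ of them. On $Q^*$ we have $|\nabla V|\le C/h$, $|W|\le Ch^{-2}$ and $h^m|\nabla^mv|\le Cv$. Hence $|v|_Q\le Cv(x)$ for every $x\in Q$. Since $\bar cv=u-g$, it follows from (2.2) that

$$|u|_Q\le C\{|g|_Q+u(x)\},\qquad x\in Q.\tag{5.6}$$

Let $\eta=\varepsilon h^2$, where $\varepsilon\in(0,1)$ is a small constant, and consider a point $x_i\in Q$. If $u(x_i)>\eta^3|u|_Q$, then (5.5) gives
$$\mathcal Au(x_i)\le\frac{C\beta}{h^2\eta^3|u|_Q}.$$

If instead $u(x_i)\le\eta^3|u|_Q$, then (5.6) gives $|u|_Q\le C|g|_Q$ for $\varepsilon$ small. Here we use the constraint $u\ge0$. For each coordinate vector $e$, Taylor's formula and (2.2) give
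$$0\le u(x_i+\eta he)+u(x_i-\eta he)\le\eta^2h^2\partial_e^2u(x_i)+C\eta^3|u|_Q.$$
Hence $\mathcal Au(x_i)\le Ch^{-2}\eta|u|_Q$ in this case.

By (5.4), $\nu_0$ makes no positive contribution. Since $\nu(Q)\le Ch^d|u|_Q$, the two cases together give
$$\int_Q\mathcal Au\,d\nu\le Ch^{d-2}\big(\eta|g|_Q^2+\beta\eta^{-3}\big).$$
The sum over the remaining cubes is at most $C\varepsilon\mathcal E+C\varepsilon^{-3}\beta h^{-d-8}$, with $C$ independent of $\varepsilon$. Fix $\varepsilon$ so that $C\varepsilon\le1/(4C_1)$. Then (5.3) and Step 3 give $\mathcal E\le\mathcal E/2+C\beta h^{-d-8}$, as required. □

**6. The first MPLE of Good and Gaskins.** Now let $d=m=1$, $\beta=n^{-2/3}$ and $h=\beta^{1/2}$. Here $K(x)=e^{-|x|/h}/(2h)$, and the solution of Problem P1′ is the positive exponential spline $u=\sum_ia_iK_{x_i}$ (de Montricher, Tapia and Thompson, 1975). After normalization it is the estimator (2.2) of Klonias (1982). It has a corner at each observation. For distinct points we therefore define the score in (1.1) as the mean of its one-sided values,
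$$s_i=\{u'(x_i+)+u'(x_i-)\}/u(x_i).$$
Let $F$ and $F_{n,t}$ be the distribution functions of $\pi$ and $\mu_t$.

THEOREM 6.1. *Let $d=m=1$. Under* A1 *and* A2*, the system* (1.1) *a.s. has a unique solution for all times, and the points never meet. Both conclusions of Theorem 4.1 hold for every $\gamma<2/3$. In particular,*
$$n^\gamma\sup_{t\ge\theta^{-1}\log n}\int|F_{n,t}-F|\to0\quad\text{a.s.}$$

PROOF. Lemma 2.1(i), inequality (2.5) and Proposition 5.1 need only $m>d/2$. Beyond these, the proofs of Lemma 4.2 and Theorem 5.1 use three facts: the formula for the gradient of $\Lambda$, inequality (4.1), and the existence of the motion. We verify them on the set $x_1<\dots<x_n$.

*The gradient.* The $a_i$ form the unique positive solution of $\sum_jK(x_i-x_j)a_j=1/(na_i)$. The Jacobian of this system is positive definite, so the $a_i$, the $s_i$ and $\Lambda$ are smooth in $\mathbf x$. With $b_i=a_i$, (2.5) reads
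$$\Lambda(\mathbf y)\le\Lambda(\mathbf x)-1+\sum_{i,j}a_ia_jK(y_i-y_j),$$
with equality at $\mathbf y=\mathbf x$. Hence $\partial_i\Lambda=2a_i\sum_{j\ne i}a_jK'(x_i-x_j)=s_i/n$.

*Inequality (4.1).* Between observations $\beta u''=u$, and $\beta u'$ jumps by $-a_i$ at $x_i$. Thus $u^2-\beta u'^2$ is a step function that vanishes near $\pm\infty$ and jumps by $s_i/n$ at $x_i$. Therefore
$$\frac1n\sum_i\xi(x_i)s_i=-\int\xi'(u^2-\beta u'^2),\qquad\frac1n\sum_i\xi'(x_i)=\langle u,\xi'u\rangle_\beta.$$
The sum of these two expressions is $\beta\int(2\xi'u'^2+\xi''uu')$, which gives (4.1).

*The motion.* The function $q=u'/u$ satisfies $|q|\le1/h$, so the scores are bounded. Between observations $q'=1/\beta-q^2\le1/\beta$. Since $u^2\le K(0)$, the jump of $q$ at $x_i$ is
$$-\frac1{n\beta u(x_i)^2}\le-j_n,\qquad j_n=\frac1{n\beta K(0)}.$$
Hence $s_{i+1}-s_i\le2(x_{i+1}-x_i)/\beta-2j_n$. Each gap $r=X_{i+1}(t)-X_i(t)$ therefore satisfies
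$$r'\ge2j_n-(\|V''\|_\infty+2/\beta)\,r,$$
and stays bounded away from zero. The initial points are a.s. distinct, so the solution exists for all times.

Finally, $e_1(\mathbf X(t))=\int|F_{n,t}-F|$. □
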